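\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[breakable]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtcolorbox{resultbox}{breakable,colback=black!2,colframe=black!35,boxrule=.5pt,arc=1pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\mchi}{\chi_{\mathrm m}^{2}}
\newcommand{\schi}{\chi_{T_R}^{2}}
\newcommand{\ket}[1]{\lvert #1\rangle}
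\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\order}[1]{\cM\succeq_{#1}^{\mathrm c}\cN}

\title{Unbiased estimation, signed lifts,\\ and a short proof of the channel-order hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Channel orders that allow a quantum reference can certify zero private capacity from a single channel use. Hirche recently arranged several such orders in one hierarchy. Its hardest step obtains a complete variance-dominating signed lift from Hermitian-smoothed measured-$\chi^2$ ordering, by way of auxiliary coupled quadratic forms, Lagrange duality, and Sion's minimax theorem. We give a short, self-contained proof of the whole hierarchy for finite-dimensional channels, with the same reference dimension. One separating hyperplane shows that measured-$\chi^2$ ordering, smoothed or not, holds exactly when each admissible observable of the weaker channel has an admissible unbiased estimator of no larger variance at the stronger one. We apply this to a single observable whose first block column lists an operator basis. The first block column of its estimator is the lift. The entropic part follows from Hirche's qubit identity and a standard concavity argument, both included with proofs.
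\end{abstract}

{\small\tableofcontents}

\section{Introduction}\label{sec:intro}
A quantum channel $\cN$ with receiver $B$ and environment $E$ carries secret classical messages at the optimal rate \cite{CWY,Devetak}
\begin{equation}
 P(\cN)=\sup_{n\ge1}\frac1n\max\bigl[I(U:B^n)-I(U:E^n)\bigr],
\end{equation}
where the maximum runs over ensembles on $n$ inputs with classical label $U$. To show that this rate vanishes, one must compare the two outputs for all $n$. Channel orders give sufficient conditions that involve only one use. The most familiar is antidegradability, which asks that $\cN$ be a postprocessing of its complement $\cN^c$. A weaker condition is the completely less-noisy order \cite{HRF}, which asks that $I(U:RE)\ge I(U:RB)$ for every ensemble and every quantum reference $R$. It passes to tensor powers and so forces $P(\cN)=0$.

Zhu and Wang \cite{ZW} found a qutrit channel that meets the second condition but not the first. Their certificate is a \emph{complete variance-dominating signed lift}: a linear map that sends observables of $B$ to observables of $E$, keeps their means, and does not increase their variances, whatever reference is attached. They proved that such a map orders the Bogoliubov--Kubo--Mori metrics, and hence the relative entropies, of the two outputs.

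Hirche \cite[Theorem~3.2]{Hirche} then located signed lifts among the orders defined by divergences. For any finite-dimensional channels $\cM:A\to E$ and $\cN:A\to B$, his theorem states that
\begin{equation}
\begin{gathered}
 \cN=\cD\circ\cM\ \Longrightarrow\ \order{\schi}
 \ \Longleftrightarrow\ \text{a complete signed lift exists}\\
 \Longrightarrow\ \order{\mchi}\ \Longrightarrow\ \order{\chi^2}
 \ \Longleftrightarrow\ \order{D}\ \Longleftrightarrow\ \order{\mathrm{ln}}.
\end{gathered}
\label{eq:intro-hierarchy}
\end{equation}
Here $\cD$ is a channel. The five orders compare Hermitian-smoothed measured $\chi^2$, measured $\chi^2$, quantum $\chi^2$, relative entropy, and mutual information. The theorem also asserts that the smoothed comparison yields a lift as soon as it holds for a reference of dimension $d_B^2$.

Most of the work in that proof, the only one we know, goes into constructing the lift \cite[Appendix~A.1]{Hirche}. It introduces coupled quadratic forms on tuples of operators and orders them through a limit of specially chosen input states. A kernel argument shows that unbiased tuples exist. Lagrange duality and a second limit give a good tuple for each positive weight matrix. Sion's minimax theorem and a coercivity estimate then give one tuple that serves all weights.

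We prove \eqref{eq:intro-hierarchy}, with the same dimension bound, by estimating just one observable. Call $G$ on $RE$ a \emph{surrogate} for $Y$ on $RB$ if it has the same mean and no larger variance at every input state. Measured $\chi^2$, smoothed or not, is a support function of the convex set of attainable first and second moments. Ordering these divergences therefore means that surrogates exist (Theorem~\ref{thm:surrogate}). This says nothing yet about linearity in $Y$. However, let $I,F_1,\ldots,F_k$ be a Hermitian operator basis for $B$, and take a surrogate for
\begin{equation}
 Y_\star=\begin{pmatrix}
 0&F_1&\cdots&F_k\\
 F_1&0&\cdots&0\\
 \vdots&\vdots&\ddots&\vdots\\
 F_k&0&\cdots&0
 \end{pmatrix}.
 \label{eq:star}
\end{equation}
The blocks in its first column define the lift, because $Y_\star^2$ contains all the products $F_iF_j$ at once. The coupled forms, special input states, weight matrices, and kernel argument are no longer needed. One separating hyperplane replaces both Lagrange duality and the minimax theorem.

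The method has close precedents. Comparing experiments through convex sets of attainable payoffs goes back to Blackwell \cite{Blackwell}. Buscemi \cite{Buscemi} builds a linear statistical morphism by combining separation with one informationally complete measurement, and $Y_\star$ plays the part of that measurement here. Carlen and M\"uller-Hermes \cite[Theorem~4]{CMH} use Legendre duality to pass between a tracial inequality and the Schwarz inequality for a given map. The block pattern of \eqref{eq:star} occurs in \cite{Hirche} as a perturbation of the input state. The matrix inequality \eqref{eq:defect} that we reach is the defect certificate of \cite{ZW}, written in a basis. For the second line of \eqref{eq:intro-hierarchy} we claim no new idea. We keep Hirche's qubit identity, and we derive the two equivalences that he quotes from \cite{HRF,HT} by a known concavity argument.

Section~\ref{sec:estimation} proves the surrogate criterion. Section~\ref{sec:orders} states the hierarchy precisely and proves it. Section~\ref{sec:discussion} comments on converse implications.

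\subsection{Notation and standard facts}
Every Hilbert space has finite dimension, $d_B$ is the dimension of $B$, and $\cL(B)$ is the space of operators on $B$. A channel $\Phi$ is completely positive and trace preserving, so its adjoint $\Phi^\dagger$ is completely positive and unital. We fix channels $\cM:A\to E$ and $\cN:A\to B$, which need not be complementary. All maps act as the identity on reference systems. A \emph{score} is a Hermitian operator, and a state is \emph{faithful} if it is positive definite.

We use two textbook results. First, a point outside a nonempty closed convex set in Euclidean space is strictly separated from it by a linear functional. Second, a unital completely positive map $\Psi$ obeys the Kadison--Schwarz inequality $\Psi(Y)^2\preceq\Psi(Y^2)$ for Hermitian $Y$ \cite{Kadison}.

The entropy $S(\rho)=-\Tr\rho\log_2\rho$ and the relative entropy $D(\rho\Vert\sigma)=\Tr\rho(\log_2\rho-\log_2\sigma)$ are in bits. The quantum $\chi^2$ divergence is $\chi^2(\rho\Vert\sigma)=\chi^2_\sigma(\rho-\sigma)$, where
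\begin{equation}
 \chi^2_\sigma(X)=\int_0^\infty\Tr\bigl[X(\sigma+sI)^{-1}X(\sigma+sI)^{-1}\bigr]\,ds.
 \label{eq:bkm}
\end{equation}
Both $D$ and $\chi^2$ equal $+\infty$ exactly when $\supp\rho\not\subseteq\supp\sigma$. Both are lower semicontinuous; for $\chi^2$ this is Fatou's lemma. If $\supp\rho\subseteq\supp\sigma$ and $X=\rho-\sigma$, the usual derivative formulas on $\supp\sigma$ read
\begin{equation}
 \frac{d}{dt}S(\sigma+tX)\Big|_{t=0}=-\Tr X\log_2\sigma,\qquad
 \frac{d^2}{dt^2}S(\sigma+tX)\Big|_{t=0}=-\frac{\chi^2_\sigma(X)}{\ln2}.
 \label{eq:derivatives}
\end{equation}

\section{Unbiased estimation}\label{sec:estimation}
The measured and smoothed divergences come from one variational formula. We recall it and then translate their comparison into a statement about individual observables.

\subsection{Quadratic scores}
For $\sigma\succeq0$ and Hermitian $X$ on a system that includes a reference $R$, put
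\begin{equation}
 q_\sigma(X)=\sup_{G\ \mathrm{admissible}}\bigl\{2\Tr XG-\Tr\sigma G^2\bigr\}\in[0,+\infty].
 \label{eq:q}
\end{equation}
We consider two meanings of ``admissible''.

In the \emph{unrestricted} case every score is admissible. Then $q_\sigma(\rho-\sigma)$ is the measured divergence $\mchi(\rho\Vert\sigma)$, the supremum of the classical $\chi^2$ divergence over measurements $\{M_y\}$ \cite[Lemma~5]{TV}. Indeed, with $X=\rho-\sigma$, the classical value is the supremum of $\sum_y(2g_y\Tr XM_y-g_y^2\Tr\sigma M_y)$ over real $g_y$. Moreover, $\sum_yg_y^2M_y\succeq(\sum_yg_yM_y)^2$, with equality for projective measurements.

In the \emph{restricted} case a score is admissible if it is fixed by the partial transpose $T_R$ in a chosen basis of $R$. For a score $G=\sum_{i,j}\ket i\bra j\otimes G_{ij}$, this means
\begin{equation}
 G_{ij}=G_{ji}=G_{ij}^\dagger.
 \label{eq:blocks}
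\end{equation}
Then $q_\sigma(\rho-\sigma)$ is, by definition, the Hermitian-smoothed divergence $\schi(\rho\Vert\sigma)$ of \cite[Section~2.2]{Hirche}. Its name comes from a dual formula that we do not need.

In both cases the admissible scores form a real vector space containing $I$.

\subsection{Surrogate observables}
\begin{definition}[Surrogate]
A score $G$ on $RE$ is a surrogate for a score $Y$ on $RB$ if
\begin{equation}
 \cM^\dagger(G)=\cN^\dagger(Y),\qquad \cM^\dagger(G^2)\preceq\cN^\dagger(Y^2).
 \label{eq:surrogate}
\end{equation}
\end{definition}
Equivalently, at every input state on $RA$, the score $G$ has the same mean as $Y$ and no larger variance. The following criterion contains the only use of convex duality in this paper.

\begin{resultbox}
\begin{theorem}[Surrogate criterion]\label{thm:surrogate}
Fix a reference $R$ and either the unrestricted or the restricted case. The following are equivalent.
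\begin{enumerate}
\item[(i)] For all states $\rho,\sigma$ on $RA$, with $X=\rho-\sigma$,
\begin{equation}
 q_{\cN(\sigma)}(\cN(X))\le q_{\cM(\sigma)}(\cM(X)).
 \label{eq:comparison}
\end{equation}
\item[(ii)] Inequality \eqref{eq:comparison} holds for all $\sigma\succeq0$ and all Hermitian $X$ on $RA$.
\item[(iii)] Every admissible score on $RB$ has an admissible surrogate on $RE$.
\end{enumerate}
\end{theorem}
\end{resultbox}

\begin{proof}
(iii)$\Rightarrow$(i). By \eqref{eq:surrogate}, replacing a score by its surrogate keeps the linear term in \eqref{eq:q} and does not increase the quadratic cost.

(i)$\Rightarrow$(ii). This is a rescaling, as in \cite[Section~2.2]{Hirche}. If $\sigma$ is a faithful state, any Hermitian $X$ equals $t(\rho-\sigma)+c\sigma$ with $c=\Tr X$, a large $t>0$, and a state $\rho$. Substituting $tG+cI$ for $G$ in \eqref{eq:q} gives
\[
 q_{\Phi(\sigma)}(\Phi(X))=t^2q_{\Phi(\sigma)}(\Phi(\rho-\sigma))+c^2\qquad(\Phi=\cM,\cN).
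\]
Since $q_{a\sigma}=q_\sigma/a$ for $a>0$, this proves \eqref{eq:comparison} for all $\sigma\succ0$. Finally, $q_{\Phi(\sigma)}=\sup_{\epsilon>0}q_{\Phi(\sigma+\epsilon I)}$ by exchanging two suprema, which covers singular $\sigma$.

(ii)$\Rightarrow$(iii). Consider the following set of pairs of Hermitian operators on $RA$:
\begin{equation}
 \cK=\bigl\{(\cM^\dagger(G),W):\ G\text{ admissible},\ W\succeq\cM^\dagger(G^2)\bigr\}.
\end{equation}
We must show that it contains $(\cN^\dagger(Y),\cN^\dagger(Y^2))$ for each admissible $Y$.

The set $\cK$ is convex because squaring is operator convex. To see that it is closed, compress $G$ to $R\otimes\supp\cM(I_A)$. This preserves admissibility and $\cM^\dagger(G)$, and does not increase $\cM^\dagger(G^2)$, so compressed scores generate all of $\cK$. For these, $\Tr\cM(I)G^2\le\Tr W$ bounds $G$ in terms of $W$. Along a convergent sequence in $\cK$ the scores thus have a convergent subsequence, and the limit lies in $\cK$.

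If $(\cN^\dagger(Y),\cN^\dagger(Y^2))\notin\cK$, separation gives Hermitian $X$ and $\sigma$ with
\begin{equation}
 2\Tr\cN(X)Y-\Tr\cN(\sigma)Y^2>\sup_{(Z,W)\in\cK}\bigl\{2\Tr XZ-\Tr\sigma W\bigr\}.
\end{equation}
Since $(0,W)\in\cK$ for every $W\succeq0$, finiteness of the supremum forces $\sigma\succeq0$. The right side is then $q_{\cM(\sigma)}(\cM(X))$, while the left side is at most $q_{\cN(\sigma)}(\cN(X))$. This contradicts (ii).
\end{proof}

\section{Complete channel orders}\label{sec:orders}
We now state the hierarchy and prove it. The two short calculations behind its entropic part follow in Section~\ref{sec:entropy}.

\subsection{Definitions and main theorem}
Let $\mathsf d$ be one of $\schi$, $\mchi$, $\chi^2$, and $D$. The \emph{$\mathsf d$ comparison at $R$} is the statement
\begin{equation}
 \mathsf d(\cN(\rho)\Vert\cN(\sigma))\le\mathsf d(\cM(\rho)\Vert\cM(\sigma))
 \quad\text{for all states $\rho,\sigma$ on $RA$}.
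\end{equation}
The \emph{less-noisy comparison at $R$} states that $I(U:RB)\le I(U:RE)$ for all finite ensembles $\{p_u,\rho_u\}$ on $RA$. We write $\order{\mathsf d}$ and $\order{\mathrm{ln}}$ when the respective comparison holds at every finite-dimensional $R$.

\begin{definition}[Complete signed lift \cite{ZW}]
A complete variance-dominating signed lift of $\cN$ through $\cM$, or \emph{lift} for short, is a complex-linear, Hermiticity-preserving map $\cJ:\cL(B)\to\cL(E)$ with $\cM^\dagger\circ\cJ=\cN^\dagger$ and
\[
 \Var_{\cM(\tau)}(\cJ(Y))\le\Var_{\cN(\tau)}(Y)
\]
for all references $R$, states $\tau$ on $RA$, and scores $Y$ on $RB$. Here $\Var_\omega(Y)=\Tr\omega Y^2-(\Tr\omega Y)^2$.
\end{definition}
In the language of Section~\ref{sec:estimation}, a lift is a linear map for which $\cJ(Y)$ is a surrogate for $Y$, for every score $Y$ and every reference.

\begin{resultbox}
\begin{theorem}[Hirche's hierarchy {\cite[Theorem~3.2]{Hirche}}]\label{thm:hierarchy}
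For finite-dimensional channels $\cM:A\to E$ and $\cN:A\to B$, consider the statements
\begin{enumerate}
\item[(a)] $\cN=\cD\circ\cM$ for some channel $\cD$;
\item[(b)] $\order{\schi}$;
\item[(b$'$)] the $\schi$ comparison holds at a reference of dimension $d_B^2$;
\item[(c)] $\cN$ has a complete variance-dominating signed lift through $\cM$;
\item[(d)] $\order{\mchi}$;
\item[(e)] $\order{\chi^2}$;
\item[(f)] $\order{D}$;
\item[(g)] $\order{\mathrm{ln}}$.
\end{enumerate}
Then
\[
 \mathrm{(a)}\Longrightarrow\mathrm{(b)}\Longleftrightarrow(\mathrm b')\Longleftrightarrow\mathrm{(c)}
 \Longrightarrow\mathrm{(d)}\Longrightarrow\mathrm{(e)}\Longleftrightarrow\mathrm{(f)}\Longleftrightarrow\mathrm{(g)}.
\]
\end{theorem}
\end{resultbox}

\begin{proof}
Under (a), the Kadison--Schwarz inequality for $\mathrm{id}_R\otimes\cD^\dagger$ shows that $\cD^\dagger$ is a lift. Any lift supplies surrogates and commutes with $T_R$, so (c) implies both (b) and (d) by Theorem~\ref{thm:surrogate}. Clearly (b) implies (b$'$).

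Assume (b$'$). Put $k=d_B^2-1$, label the reference basis $\ket0,\ldots,\ket k$, and choose a Hermitian basis $F_0=I,F_1,\ldots,F_k$ of $\cL(B)$. The score
\[
 Y_\star=\sum_{i=1}^k\bigl(\ket i\bra0+\ket0\bra i\bigr)\otimes F_i
\]
satisfies \eqref{eq:blocks}. By Theorem~\ref{thm:surrogate}, it has a surrogate $G$ that also satisfies \eqref{eq:blocks}. Define a linear map by
\begin{equation}
 \cJ(I)=I,\qquad\cJ(F_i)=G_{i0}\quad(1\le i\le k).
\end{equation}
It preserves Hermiticity by \eqref{eq:blocks}. The $(i,0)$ blocks of $\cM^\dagger(G)=\cN^\dagger(Y_\star)$, together with unitality of the adjoints, give $\cM^\dagger\circ\cJ=\cN^\dagger$. For the second moments we have
\[
 \cN^\dagger(Y_\star^2)\succeq\cM^\dagger(G^2)\succeq\cM^\dagger\bigl(G(\ket0\bra0\otimes I)G\bigr).
\]
Deleting block row and column $0$ leaves
\begin{equation}
 [\Delta_{ij}]_{i,j=1}^k\succeq0,\qquad
 \Delta_{ij}:=\cN^\dagger(F_iF_j)-\cM^\dagger\bigl(\cJ(F_i)\cJ(F_j)\bigr).
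 \label{eq:defect}
\end{equation}
If $i=0$ or $j=0$, then $\Delta_{ij}=0$ because $\cM^\dagger\circ\cJ=\cN^\dagger$. Now take any reference $R$ and any score on $RB$, written as $Y=\sum_{i=0}^kC_i\otimes F_i$ with Hermitian $C_i$. Then
\[
 \cN^\dagger(Y^2)-\cM^\dagger\bigl(\cJ(Y)^2\bigr)
 =\sum_{i,j=1}^k(C_i\otimes I)^\dagger(I\otimes\Delta_{ij})(C_j\otimes I)\succeq0
\]
by \eqref{eq:defect}. Hence $\cJ$ is a lift, which proves (c).

Proposition~\ref{prop:qubit} below gives (d)$\Rightarrow$(e), and Proposition~\ref{prop:concavity} gives the equivalence of (e), (f), and (g).
\end{proof}

\subsection{\texorpdfstring{Quantum $\chi^2$ and entropy}{Quantum chi-square and entropy}}\label{sec:entropy}
The next identity is from the proof of \cite[Proposition~3.5]{Hirche}. Since Theorem~\ref{thm:surrogate}(ii) allows arbitrary directions and singular states, we can apply it directly.

\begin{resultbox}
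\begin{proposition}[Qubit identity]\label{prop:qubit}
On a qubit $Q$, let $\tau_t=\diag(t,1-t)$ and $V=\ket0\bra1+\ket1\bra0$. For $\omega\succeq0$, Hermitian $Z$, and unrestricted scores,
\begin{equation}
 \chi^2_\omega(Z)=\frac14\int_0^1q_{\tau_t\otimes\omega}(V\otimes Z)\,dt.
 \label{eq:qubit}
\end{equation}
Hence the $\mchi$ comparison at $QR$ implies the $\chi^2$ comparison at $R$.
\end{proposition}
\end{resultbox}

\begin{proof}
Work in an eigenbasis of $\omega$, with eigenvalues $w_i$. Read $0/0$ as $0$ and $x/0$ as $+\infty$ for $x>0$. Since $\Tr\omega G^2=\frac12\sum_{i,j}(w_i+w_j)|G_{ij}|^2$, maximizing \eqref{eq:q} entry by entry gives $q_\omega(Z)=\sum_{i,j}2|Z_{ij}|^2/(w_i+w_j)$. Applied to $\tau_t\otimes\omega$, this formula becomes
\[
 q_{\tau_t\otimes\omega}(V\otimes Z)=4\sum_{i,j}\frac{|Z_{ij}|^2}{tw_i+(1-t)w_j}.
\]
Comparison with \eqref{eq:bkm} proves \eqref{eq:qubit}, because
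\[
 \int_0^1\frac{dt}{ta+(1-t)b}=\int_0^\infty\frac{ds}{(a+s)(b+s)}\qquad(a,b\ge0),
\]
both sides being infinite when $ab=0$. For the last claim, apply Theorem~\ref{thm:surrogate}(ii) at $QR$ to $\tau_t\otimes\sigma$ and $V\otimes(\rho-\sigma)$, and integrate over $t$.
\end{proof}

The three entropic comparisons are the chord, tangent, and second-derivative tests for concavity of one function. Their equivalence is known \cite[Proposition~2.3]{HRF}, \cite[Proposition~4.8]{HT}. For classical channels, the concavity criterion is due to van Dijk \cite{vanDijk} and the $\chi^2$ criterion to Makur and Polyanskiy \cite{MP}. A quantum form of the concavity criterion appears in \cite[Lemma~2.6]{HL}.

\begin{resultbox}
\begin{proposition}[Concavity criterion]\label{prop:concavity}
At a fixed reference $R$, each of the less-noisy, $D$, and $\chi^2$ comparisons is equivalent to concavity of $g(\rho)=S(\cM(\rho))-S(\cN(\rho))$ on the states of $RA$.
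\end{proposition}
\end{resultbox}

\begin{proof}
For an ensemble, $I(U:RE)-I(U:RB)=g(\sum_up_u\rho_u)-\sum_up_ug(\rho_u)$. This settles the less-noisy case.

For states $\rho,\sigma$, put $\sigma_t=\sigma+t(\rho-\sigma)$ and $f(t)=g(\sigma_t)$. If $\supp\rho\subseteq\supp\sigma$, the same inclusion holds at both outputs, and \eqref{eq:derivatives} gives
\begin{align*}
 D(\cM(\rho)\Vert\cM(\sigma))-D(\cN(\rho)\Vert\cN(\sigma))&=f(0)+f'(0)-f(1),\\
 \chi^2(\cM(\rho)\Vert\cM(\sigma))-\chi^2(\cN(\rho)\Vert\cN(\sigma))&=-f''(0)\ln2.
\end{align*}
Either comparison therefore makes $g$ concave on the faithful states, and on all states by continuity.

Conversely, concavity gives both inequalities whenever $\supp\rho\subseteq\supp\sigma$. For arbitrary $\rho,\sigma$, they thus hold for the pairs $(\rho,\sigma_t)$ with $0<t<1$. If $\supp\cM(\rho)\not\subseteq\supp\cM(\sigma)$, the $\cM$ side is infinite at $t=0$ and there is nothing to prove. Otherwise the $\cM$ side is continuous at $t=0$. The $\cN$ side is lower semicontinuous, so both inequalities pass to the limit $t\downarrow0$.
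\end{proof}

\section{Discussion}\label{sec:discussion}
The proof shows what the smoothing contributes. Complete measured-$\chi^2$ ordering already provides a surrogate for every score, including $Y_\star$. The constraint $G^{T_R}=G$ serves only to make the blocks of that surrogate Hermitian.

Hirche asks whether complete measured-$\chi^2$ ordering alone implies a lift \cite[Section~6]{Hirche}. By Theorem~\ref{thm:surrogate}, this asks whether surrogates that exist at every reference can always be chosen by one linear map on $\cL(B)$. We do not settle this question. The answer is immediate when $\cM^\dagger$ is injective, since $\cM^\dagger(G)=\cN^\dagger(Y)$ then has at most one solution. The trivial reference defines a linear map $\cJ$, and at any other reference the surrogate must be $\cJ(Y)$. This recovers the converse for full output span in \cite[Appendix~A.2]{Hirche}.

A converse to the step from (d) to the entropic orders has been studied for $\cM=\cN^c$. Iyer, Ghosal, Ahmed, Meiburg, and Smith \cite[Theorem~4.2]{Iyer} show that a reference-assisted advantage of the receiver in SLD Fisher information, which is the unrestricted form $q$, forces a positive quantum capacity with symmetric side channels. That in turn rules out complete relative-entropy ordering. The proof above does not use their result.

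\end{document}
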